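# Quantitative relations among causality measures for pulse-output networks with long histories, arbitrary conditioning, and strong coupling

Claude

*Autonomous unpublished manuscript*

## Abstract

Tian, Chen, Li, McLaughlin, and Zhou related four causality measures for pulse signals: time-delayed correlation, time-delayed mutual information, Granger causality, and transfer entropy. Their expansions concern one pair of nodes, weak dependence, and a fixed number of vanishing time bins. For transfer entropy, each history may contain at most one pulse. Here we prove nonasymptotic relations that allow strong coupling, histories of any length containing many pulses, and conditioning on any part of the network. The proportionality between Granger causality and transfer entropy is replaced by an explicit nonlinear law. For short histories the new relations contain the earlier ones, and their remainders have optimal order. For two classes of nonlinear networks, the error is controlled by the product of firing rate and memory time, uniformly in network size, history length, and sampling resolution. In this regime, pairwise and fully conditional measures agree to leading order.

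## Introduction

The wiring of a neural network is much harder to observe than its activity, so it is often inferred from statistical dependence among the recorded signals. Four common tools are the time-delayed correlation coefficient (TDCC), time-delayed mutual information (TDMI), Granger causality (GC) [1], and transfer entropy (TE) [2]. They need not agree. GC equals twice TE for Gaussian variables [3], and to leading order for weakly coupled Ising dynamics [4].

For pulse signals, the closest result is that of Tian et al. [5]. Let $\Delta t$ be the bin width and $\Delta p$ the relative excess of coincident pulses. Writing $C,I,G,T$ for the four measures and dropping higher orders in $\Delta t$, they obtained

$$
\begin{aligned}
I&=\tfrac12C^2+O(\Delta t^2\Delta p^3), & G&=\textstyle\sum C^2+O(\Delta t^3\Delta p^2),\\
T&=\textstyle\sum I+O(\Delta t^3\Delta p^2), & G&=2T+O(\Delta t^2\Delta p^3).
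\end{aligned}\tag{1}
$$

The sums run over the lags in the source history. The second line is proved under the *one-pulse assumption*: the target window and the source window each contain at most one pulse. Earlier series expansions of spike-train information likewise require few pulses in the whole window [6].

Three questions remain. First, do such relations hold for long histories? The history lengths $k,l$ are fixed in Eq. 1, so the histories shrink to zero duration with $\Delta t$. The TE rate of a spike train requires $k,l$ to grow at least like $1/\Delta t$ [7]. Simulations in [5] suggest that the relations survive when a window holds several pulses. Second, what replaces $G\approx2T$ when one pulse changes the firing probability substantially? Third, do the relations persist after conditioning on other nodes?

In this work, we answer these questions for sparsely firing networks. We show that conditioning on an arbitrary set of bins barely changes the contribution of a single source bin, with errors that can be summed over the whole past. This yields Theorems 1–4. Theorem 5 identifies the exact role of the one-pulse assumption. Theorems 6 and 7 establish the relations directly from network dynamics.

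## Results

### Concepts of TDCC, TDMI, and conditional GC and TE

A *site* is a pair consisting of a node and a time bin. Let $S$ be a finite set of sites and $z\subseteq S$ the random set of sites that carry a pulse. Write $\pi$ for its law, $z_a$ for the indicator of $a\in z$, $z_E=(z_a)_{a\in E}$, and $p_a=\mathbb P(z_a=1)$. Stationarity is not required.

Fix a target site $o$, a source set $B$, and a conditioning set $A$, all disjoint. The other sites are unobserved. Let $\Sigma$ be the covariance matrix, and let
$$\Sigma_{ab\cdot E}=\Sigma_{ab}-\Sigma_{aE}\Sigma_{EE}^{-1}\Sigma_{Eb}.$$
The four measures are

$$
C_b=\operatorname{corr}(z_o,z_b),\quad I_b=I(z_o;z_b),\quad
G=\log\frac{\Sigma_{oo\cdot A}}{\Sigma_{oo\cdot A\cup B}},\quad T=I(z_o;z_B\mid z_A).
$$

We also put $\Delta p_b=\mathbb P(z_o=z_b=1)/(p_op_b)-1$.

The measures of [5] correspond to $z_o=x_{n+1}$, $z_A=(x_n,\dots,x_{n-k+1})$, and $z_B=(y_{n+1-m},\dots,y_{n+2-m-l})$. Adding sites of other nodes to $A$ gives conditional GC and TE.

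For $u\ge-1$, define
$$
\phi(u)=(1+u)\log(1+u)-u,\qquad \psi(u)=\frac{\phi(u)}{u^2}=\int_0^1\frac{1-s}{1+su}\,ds .
$$
The function $\phi$ is the Poisson relative entropy, familiar from the information carried by single spikes [8]. The function $\psi$ is positive, convex, and decreasing, with $\psi(-1)=1$ and $\psi(0)=1/2$.

Call $z$ *feasible* if $\pi(z)>0$, and write $z+a=z\cup\{a\}$. For feasible $z$ and distinct $a,b\notin z$, set
$$
\theta_a(z)=\frac{\pi(z+a)}{\pi(z)},\qquad J_{ab}(z)=\frac{\pi(z+a+b)\,\pi(z)}{\pi(z+a)\,\pi(z+b)}-1 ,
$$
the latter whenever its denominator is positive. Thus $\theta_a$ gives the conditional odds of a pulse at $a$, and $J_{ab}$ is their relative change when a pulse is added at $b$. For a constant $K\ge1$, we use the following conditions.

- **(P1)** All singletons, and all subsets of feasible sets, are feasible.
- **(P2)** $\theta_a(z)\le K\theta_a(z')$ whenever $z'\subseteq z$, $z$ is feasible, and $a\notin z$.
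- **(P3)** $1+J_{ob}(z)\ge1/K$ for $b\in B$, wherever it is defined.

These conditions permit refractoriness but do not require it. They place no bound on the number of pulses.

Put $\lambda_a=\theta_a(\emptyset)$, $D=\operatorname{diag}(\lambda_a)$, and $u_b=J_{ob}(\emptyset)$. Define the symmetric matrix $w$ by $w_{ab}=\max_z|J_{ab}(z)|$ and $w_{aa}=1$. Its entries are at most $K$. Our small parameter is
$$
\alpha=\max_a\sum_b w_{ab}\lambda_b .
$$
It counts pulses weighted by their influence on one site, so it can remain small as $S$ grows.

Indirect interactions and three-pulse interactions are measured, respectively, by $\zeta$ and $v_b$, where
$$
\omega(t)=\sum_{n\ge0}(t\,wD)^nw,\qquad \zeta=\omega(3K^2)-w,\qquad
v_b=\sum_{c\ne o,b}\lambda_c\max_z|J_{ob}(z+c)-J_{ob}(z)|.
$$
Maxima run over the configurations where the expression is defined, and an empty maximum is zero. Our remainder is

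$$
\mathcal R=\lambda_o\sum_{b\in B}\lambda_b\sigma_b\eta_b,\qquad
\sigma_b=w_{ob}+\zeta_{ob},\qquad \eta_b=\alpha w_{ob}+\zeta_{ob}+v_b. \tag{2}
$$

**Convention.** In Lemmas 1–2 and Theorems 2–4, we assume (P1)–(P3) and $\alpha\le\alpha_0(K)$, a sufficiently small positive constant. Implied constants depend only on $K$. In particular, they do not depend on $S$, $A$, $B$, or $\Delta t$.

We repeatedly use $\lambda_a\le\alpha$, $|u_b|\le\sigma_b$, and $\alpha\sigma_b\le\eta_b$. Also $\zeta_{ab}=O(\alpha)$, since the entries of $(wD)^nw$ are at most $K\alpha^n$.

The next two lemmas are proved in SI Appendix 1. The first is a covariance estimate of Dobrushin type, in the manner of Föllmer and Künsch [9].

**Lemma 1.** *Let $\mu$ be $\pi$ conditioned on the values of any set of sites. Suppose that, within the support of $\mu$, adding a pulse at $c$ changes $f$ by at most $f_c$ and $g$ by at most $g_c$. Then*
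$$|\operatorname{cov}_\mu(f,g)|\le\sum_{c,e}f_c\,[KD+K^2D\omega(K)D]_{ce}\,g_e .$$

**Lemma 2.** *Let $b\in B$ and $E\subseteq S\setminus\{o,b\}$. Given $z_E$, write the probabilities of $(z_o,z_b)=(0,0),(1,0),(0,1),(1,1)$ in the proportions*
$$1:\beta_o:\beta_b:\beta_o\beta_b(1+u),$$
*with $u=0$ if $\beta_o\beta_b=0$. Then:*

1. *$\beta_o\le K\lambda_o$, $\beta_b\le K\lambda_b$, and $\mathbb E[\beta_o\beta_b]=\lambda_o\lambda_b(1+O(\alpha))$.*
2. *$|u|\le2K^2\sigma_b$ and $1+u\ge1/(2K^3)$.*
3. *$\mathbb E[\beta_o\beta_b|u-u_b|]=O(\lambda_o\lambda_b\eta_b)$.*

For the table in Lemma 2, the product of the two pulse probabilities is $\beta_o\beta_b(1+O(\alpha))$. Direct calculation gives

$$
\operatorname{cov}=\frac{\beta_o\beta_bu}{[1+\beta_o+\beta_b+\beta_o\beta_b(1+u)]^2},\qquad
\Delta p=\frac{u}{[1+\beta_o(1+u)][1+\beta_b(1+u)]}. \tag{3}
$$

### Mathematical relation between TDMI and TDCC

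**Theorem 1.** *For any two binary variables with $0<p_o,p_b\le1/2$, we have $I_b\le C_b^2$ and*
$$|I_b-\psi(\Delta p_b)C_b^2|\le(p_o+p_b)\min(1,|\Delta p_b|)\,C_b^2 .$$

*Proof.* Write the four joint probabilities as $m_{ij}(1+e_{ij})$, where $m_{ij}$ is the product of the marginals. Then $e_{ij}=\pm\Sigma_{ob}/m_{ij}$. Hence $e_{11}=\Delta p_b$, $|e_{ij}|\le|\Delta p_b|$, and
$$I_b=\sum m_{ij}e_{ij}^2\,\psi(e_{ij}),\qquad C_b^2=\sum m_{ij}e_{ij}^2 .$$
The cell $(1,1)$ carries the fraction $(1-p_o)(1-p_b)$ of the second sum. We have $0<\psi\le1$, and convexity gives $|\psi(e)-1/2|\le|e|/2$. Therefore $|\psi(e_{ij})-\psi(e_{11})|\le\min(1,|\Delta p_b|)$, and both claims follow. ∎

For weak dependence this remainder is $O(\Delta t^3|\Delta p|^3)$, one order in $\Delta t$ smaller than that in Eq. 1.

### Mathematical relation between GC and TDCC

**Theorem 2.** *For every conditioning set $A$,*
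$$G=\sum_{b\in B}C_b^2+O(\mathcal R)=\lambda_o\sum_{b\in B}\lambda_bu_b^2+O(\mathcal R).$$

*Proof.* The marginal odds at $a$ are $\mathbb E[\theta_a(z)\mid z_a=0]=\lambda_a(1+O(\alpha))$, by Eq. S1 and the occupation bound following it. Thus $\Sigma_{aa}=\lambda_a(1+O(\alpha))\ge\lambda_a/2$. Lemma 1 gives
$$|\Sigma_{ac}|\le K^2\lambda_a\lambda_c\,\omega(K)_{ac}\qquad(a\ne c).$$

For any $E$, expand $\Sigma_{EE}^{-1}$ in a Neumann series about its diagonal, as in walk-sum analysis [10]. The series converges because $2K^2\omega(K)D$ has row sums $O(\alpha)$. For $a,c\notin E$, possibly equal, we obtain

$$
\begin{aligned}
|\Sigma_{ac\cdot E}-\Sigma_{ac}|&\le K^2\lambda_a\lambda_c\sum_{n\ge1}\big[(2K^2\omega(K)D)^n\omega(K)\big]_{ac}\\
&=K^2\lambda_a\lambda_c\,[\omega(K+2K^2)-\omega(K)]_{ac}\le K^2\lambda_a\lambda_c\zeta_{ac}.
\end{aligned}\tag{4}
$$

The equality follows from $\omega(t)=(\mathrm{Id}-twD)^{-1}w$.

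In particular, $\Sigma_{aa\cdot E}=\lambda_a(1+O(\alpha))$. Lemma 2 with empty conditioning, together with Eqs. 3 and 4, shows that $\Sigma_{ob\cdot E}/(\lambda_o\lambda_b)$ is both $O(\sigma_b)$ and $u_b+O(\eta_b)$. The partial correlation $r_{b,E}$ of $z_o$ and $z_b$ given $z_E$ therefore satisfies
$$r_{b,E}^2=\lambda_o\lambda_b\,[u_b^2+O(\sigma_b\eta_b)].$$
Since $r_{b,E}^2=O(\alpha^2)$, the same estimate holds for
$$-\log(1-r_{b,E}^2)=\log(\Sigma_{oo\cdot E}/\Sigma_{oo\cdot E+b}).$$
Add the sites of $B$ to $A$ one at a time. These logarithms sum to $G$. Taking $E=\emptyset$ gives the estimate for $C_b^2$. ∎

### Mathematical relation between TE and TDMI

**Theorem 3.** *For every conditioning set $A$,*
$$T=\sum_{b\in B}I_b+O(\mathcal R)=\lambda_o\sum_{b\in B}\lambda_b\phi(u_b)+O(\mathcal R).$$

*Proof.* Since $\phi'(x)=\log(1+x)$, whenever $1+x,1+y\ge1/(2K^3)$ we have
$$|\phi(x)-\phi(y)|=O\big(\max(|x|,|y|)\,|x-y|\big).\tag{5}$$

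Fix $E\subseteq S\setminus\{o,b\}$ and condition on $z_E$. By Theorem 1 and Eqs. 3 and 5, the mutual information of the conditional table is $\beta_o\beta_b[\phi(u)+O(\alpha u^2)]$. This also holds when $\beta_o\beta_b=0$, as both sides vanish.

By Lemma 2(2) and Eq. 5, $\phi(u)=\phi(u_b)+O(\sigma_b|u-u_b|)$. Averaging over $z_E$ and using parts 1 and 3 of that lemma gives
$$I(z_o;z_b\mid z_E)=\lambda_o\lambda_b\,[\phi(u_b)+O(\sigma_b\eta_b)],$$
uniformly in $E$. The chain rule expresses $T$ as a sum of such terms, one for each $b\in B$. The case $E=\emptyset$ is $I_b$. ∎

### Mathematical relation between GC and TE

**Theorem 4.** *For every conditioning set $A$,*
$$
T=\sum_{b\in B}\psi(\Delta p_b)C_b^2+O(\mathcal R),\qquad
G-2T=\sum_{b\in B}[1-2\psi(\Delta p_b)]\,C_b^2+O(\mathcal R).
$$
*If $-1\le u_-\le\Delta p_b\le u_+$ for all $b\in B$, then*
$$\psi(u_+)G-O(\mathcal R)\le T\le\psi(u_-)G+O(\mathcal R).$$

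*Proof.* The errors in Theorem 1 sum to $O(\alpha\lambda_o\sum_b\lambda_b\sigma_b^2)=O(\mathcal R)$. Now apply Theorems 2 and 3 and the monotonicity of $\psi$. ∎

Thus the firing rates and the cross-correlogram determine TE up to $O(\mathcal R)$, even at strong coupling. The factor $1-2\psi(u)=u/3+O(u^2)$ has the sign of $u$. Up to the remainder, excitation gives $G\ge2T$ and inhibition gives $T\le G\le2T$.

### Short histories and optimality of the relations

Take $S=\{o\}\cup A\cup B$, and put
$$\rho=\sum_{a\in S}\lambda_a,\qquad \delta=\max_{a\notin B,\,b\in B}w_{ab}.$$
Then $\alpha\le K\rho$ and $v_b\le2\rho\delta$. Every walk from $o$ to $b$ has a step that enters $B$, so $[(wD)^nw]_{ob}\le(K\rho)^n\delta$. For small $\rho$, it follows that

$$\mathcal R=O\Big(\rho\,\delta^2\,p_o\sum_{b\in B}p_b\Big).\tag{6}$$

For bounded firing rates this is $O(l(k+l)\Delta t^3\delta^2)$, with no one-pulse assumption.

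This contains Eq. 1. To see it, impose the one-pulse assumption and fix $k,l$. Let $p_x,p_y=O(\Delta t)$ be the pulse probabilities, and let $\varepsilon\le1/2$ bound $|\Delta p|$ at all lags between the windows; as in [5], these are treated as having a common order. Put $P_0=1-(k+1)p_x$ and $Q_0=1-lp_y$. For $a\notin B$ and $b\in B$, the probability $\pi(\{a,b\})$ equals $p_xp_y(1+\Delta p_{ab})$. By subtraction, $\pi(\{a\})$, $\pi(\{b\})$, and $\pi(\emptyset)$ equal $p_xQ_0$, $p_yP_0$, and $P_0Q_0$, up to factors $1+O(\varepsilon\Delta t)$. Hence
$$1+J_{ab}(\emptyset)=(1+\Delta p_{ab})(1+O(\varepsilon\Delta t)).$$
No other sets are feasible. For small $\Delta t$, (P1)–(P3) therefore hold with $K=3$, and $\mathcal R=O(\Delta t^3\varepsilon^2)$.

The order in Eq. 6 is attained in the relations $G\approx\sum C_b^2$ and $T\approx\sum I_b$, and in both identities of Theorem 4 (SI Appendix 2).

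When pulses are not sparse, the one-pulse assumption has an exact meaning. The proof below uses the standard quadratic approximation of relative entropy.

**Theorem 5.** *Let $B\neq\emptyset$. Fix laws for $U=(z_o,z_A)$ and $V=z_B$, each satisfying (P1). Give $(U,V)$ the density $1+\varepsilon f$ relative to the product law, where $\mathbb E[f\mid U]=\mathbb E[f\mid V]=0$ under that law. Then $G-2T=o(\varepsilon^2)$ as $\varepsilon\to0$ for every such $f$ if and only if $U$ and $V$ each contain at most one pulse almost surely.*

*Proof.* Norms and projections refer to the product law. Let $\mathcal N$ be the space of functions of $U$ with zero mean given $z_A$. Let $\mathcal V$ be the space of centered functions of $V$, and $\mathcal L\subseteq\mathcal V$ the subspace of affine functions. Expanding $T=I(U;V)-I(z_A;V)$ gives
$$2T=\varepsilon^2\|f-\mathbb E[f\mid z_A,V]\|^2+O(\varepsilon^3)
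=\varepsilon^2\|\mathrm{Proj}_{\mathcal N\otimes\mathcal V}f\|^2+O(\varepsilon^3).$$

Let $e$ be the residual of the affine regression of $z_o$ on $z_A$. We have $\operatorname{cov}(e,V)=\varepsilon\,\mathbb E[feV]$ and $\Sigma_{BB\cdot A}=\Sigma_{BB}+O(\varepsilon^2)$. Consequently,
$$G=\varepsilon^2\|\mathrm{Proj}_{\mathbb Re\otimes\mathcal L}f\|^2+O(\varepsilon^4).$$
The two quadratic forms agree exactly when $\mathcal V=\mathcal L$ and $\mathcal N=\mathbb Re$.

The first equality says that $V$ has $|B|+1$ possible values. By (P1), this is the one-pulse assumption for $V$.

For the second, put $q=\mathbb P(z_o=1\mid z_A=0)\in(0,1)$ and
$$g=(z_o-q)\mathbf 1\{z_A=0\}\in\mathcal N,\qquad \tilde g=z_o-q+q\sum_{a\in A}z_a .$$
If $U$ has at most one pulse, then $g$ spans $\mathcal N$ and $g=\tilde g=e$. Conversely, if $\mathcal N=\mathbb Re$, then $g$ is affine. Its values at the empty set and the singletons force $g=\tilde g$. At any two-pulse configuration, however, $g=0$ and $\tilde g>0$. No such configuration is feasible, and (P1) excludes larger ones. ∎

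### Mathematical relations of causality measures in nonlinear networks

Eq. 6 deteriorates as the windows grow, whereas Eq. 2 stays bounded in networks with fading memory. We consider the two models defined in Materials and Methods. In both, $\rho$ counts pulses per memory time.

The smooth model has baseline rates $\nu_i\le\nu$, memory time $\tau$, and couplings $W_{ij}$ whose total weight at each node is at most $L$. Its degrees are unrestricted. Put $\rho=\nu\tau$ and $\delta=\max_{i\ne j}W_{ij}$.

**Theorem 6.** *There is $\rho_0(L)>0$ such that the following holds in the smooth model when $\rho\le\rho_0(L)$. Let $o$ belong to node $i$. Let $B$ consist of the sites of a node $j\ne i$ at any set $\mathcal M$ of positive lags, and let $A$ be any set of other earlier sites. Put $u_{ij}(m)=e^{F_i(h_{ij}(m))}-1$. Then*

$$
\begin{aligned}
G\ \text{ and }\ \sum_{b\in B}C_b^2\quad&\text{equal}\quad\nu_i\nu_j\Delta t^2\sum_{m\in\mathcal M}u_{ij}(m)^2+O(\mathcal E),\\
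T\ \text{ and }\ \sum_{b\in B}I_b\quad&\text{equal}\quad\nu_i\nu_j\Delta t^2\sum_{m\in\mathcal M}\phi(u_{ij}(m))+O(\mathcal E),
\end{aligned}
$$

*where $\mathcal E=\nu_i\nu_j\tau\Delta t\,\rho\delta\,(W_{ij}+\rho\delta)$. Theorem 4 holds with remainder $O(\mathcal E)$. All constants depend only on $L$.*

The finite-memory model needs neither smoothness nor a refractory period. It need not satisfy (P2) with a uniform constant, so it has a separate proof. Here $p$ bounds the pulse probability, $M$ bounds the numbers of parent and child sites, and $\rho=Mp$.

**Theorem 7.** *There is $\rho_0(K)>0$ such that the following holds in the finite-memory model when $\rho\le\rho_0(K)$. Let $A,B$ be any disjoint sets of sites earlier than $o$. Put $q_a^0=q_a(\emptyset)$ and $\hat u_b=q_o(\{b\})/q_o^0-1$. Then*

$$
\begin{aligned}
G\ \text{ and }\ \sum_{b\in B}C_b^2\quad&\text{equal}\quad q_o^0\sum_{b\in B}q_b^0\hat u_b^2+O(p\rho^2),\\
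T\ \text{ and }\ \sum_{b\in B}I_b\quad&\text{equal}\quad q_o^0\sum_{b\in B}q_b^0\phi(\hat u_b)+O(p\rho^2).
\end{aligned}
$$

*Theorem 4 holds with remainder $O(p\rho^2)$. All constants depend only on $K$.*

The proofs are in SI Appendices 3 and 4. In Theorem 7, the main terms have order $p\rho$ when $B$ contains of order $M$ parents with $|\hat u_b|$ of order one. The relative error is then $O(\rho)$.

### Relation between structural connectivity and causal connectivity

The main terms in Theorem 6 involve only the baseline rates and the direct response of $i$ to $j$. They do not depend on $A$.

Suppose that every existing connection satisfies $\Delta t\sum_{m\in\mathcal M}u_{ij}(m)^2\ge c_0\tau\delta^2$, with $c_0,\delta>0$. Divide each of the four measures by $\nu_i\nu_j\tau\Delta t\,\delta^2$. For a connected pair the result is at least $c_1-O(\rho)$, where $c_1=c_1(c_0,L)>0$. For an unconnected pair it is $O(\rho^2)$, including all effects of indirect paths and common inputs within the network. For small $\rho$, one threshold therefore separates the two groups at every network size.

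## Discussion

The relations among the four measures require few pulses within the memory of the dynamics, while the analysis window may contain arbitrarily many. Under this condition, $G\approx\sum C_b^2$ and $T\approx\sum I_b$ hold at strong coupling and under arbitrary conditioning. Weak coupling is needed only to replace $\psi$ by $1/2$. Pairwise correlograms thus give the leading term of fully conditional TE, whose direct evaluation involves exponentially many histories.

These results concern exact probabilities and do not address sampling error. The admissible sparsity depends on the coupling bound $K$ or $L$, and the constants have not been optimized. We have not verified the hypotheses for the Hodgkin–Huxley networks simulated in [5].

## Materials and Methods

Both models are discrete-time relatives of nonlinear Hawkes processes [11]. Given the past, the sites in one bin pulse independently with probabilities $q_a(z)$.

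### The smooth model

For $a=(i,n)$, with time $t_a=n\Delta t$, let
$$
\frac{q_a}{1-q_a}=\chi_a\,\nu_i\Delta t\,\exp F_i\Big(\sum_j\sum_{m\ge1}h_{ij}(m)z_{(j,n-m)}\Big).
$$
Here $\chi_a=0$ if node $i$ pulsed within the preceding time $\tau_0$, and $\chi_a=1$ otherwise. We assume
$$
F_i(0)=0,\quad |F_i'|,|F_i''|\le1,\quad |h_{ij}(m)|\le W_{ij}e^{-m\Delta t/\tau},\quad \Delta t\le\tau_0\le\tau\le L\tau_0 ,
$$
and $0<\nu_i\le\nu$. All row and column sums of the nonnegative matrix $W$ are at most $L$. Feedback, inhibition, and self-interaction are allowed.

### The finite-memory model

Each $q_a$ is a function of a set $\mathrm{pa}(a)$ of parent sites in earlier bins. Each site has at most $M\ge1$ parents and at most $M$ children. We assume $q_a(z)\in\{0\}\cup[p/K,p]$ and $q_a(\emptyset)>0$. If $q_a(z)=0$, then $q_a$ also vanishes on supersets of $z$. The functions are otherwise arbitrary.

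For degrees at most $d$ (counting self-loops), memory $\tau$, and rates at most $\nu$, one may take $\rho=d\nu\tau$.

### Stationary states and infinite histories

In the proofs, the network starts from silence at an arbitrary finite time, and $S$ consists of $o$ and all earlier sites. No constant depends on the starting time.

For time-homogeneous dynamics, drive this process and a stationary copy by the same uniform random variables. Each disagreement probability is bounded by a weighted sum of earlier ones, with total weight $O(\rho)<1$ and a vanishing tail. It therefore tends to zero with the elapsed time, and the estimates pass to the stationary law. They also pass to infinite $A$ and $B$, since conditional entropies and residual variances converge monotonically.

## SI Appendix

### 1. Proofs of Lemmas 1 and 2

If $z+c$ is feasible and $a\notin z+c$, then $|\theta_a(z+c)-\theta_a(z)|\le w_{ac}\theta_a(z)$. When $\theta_a(z)=0$, both sides vanish by (P1). Any two feasible sets are joined through their intersection by single deletions and additions. Hence, for feasible $z,z'$ not containing $a$ and any $s\subseteq z\cap z'$,

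$$|\theta_a(z)-\theta_a(z')|\le K\theta_a(s)\sum_{c\in z\triangle z'}w_{ac}.\tag{S1}$$

By (P2), a site $c$ is occupied with probability at most $K\lambda_c$, conditionally on any values of other sites.

*Proof of Lemma 1.* On the unconditioned sites, run the Markov chain that removes each pulse at rate 1 and adds a pulse at a vacant site $c$ at rate $\theta_c(z)$. It is irreducible on the support of $\mu$ and reversible for $\mu$. Let $P_t$ be its semigroup and $\partial_cf(z)=f(z+c)-f(z)$. Then
$$
\operatorname{cov}_\mu(f,g)=\int_0^\infty\sum_c\mu\big[\mathbf 1_{c\notin z}\,\theta_c\,\partial_cf\,\partial_cP_tg\big]\,dt ,
$$
where the sum runs over the unconditioned sites.

Couple copies started at $z$ and $z+c$, matching their transitions whenever possible. Let $d_e(t)$ be the probability that they differ at $e$. A disagreement disappears at rate at least 1, and Eq. S1 bounds the rate at which one appears. Thus, entrywise,
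$$d'\le-d+KDw\,d .$$
It follows that $\int_0^\infty d_e\,dt\le\sum_{n\ge0}[(KDw)^n]_{ec}$. Now use $|\partial_cP_tg|\le\sum_eg_ed_e(t)$, $\theta_c\le K\lambda_c$, and the identity of symmetric matrices
$$\sum_{n\ge0}(KDw)^nKD=KD+K^2D\omega(K)D.\qquad∎$$

*Proof of Lemma 2.* Let $s=z\cap E$, and let $\mu$ be the law given $s$ and $z_o=z_b=0$. By (P1),
$$
\beta_o=\mu[\theta_o],\qquad\beta_b=\mu[\theta_b],\qquad
\beta_o\beta_b(1+u)=\mu[\theta_o\theta_b(1+J_{ob})].\tag{S2}
$$
The last integrand is zero where $\theta_o\theta_b=0$.

Draw $s$ from its marginal law, and then draw $\tilde z$ from $\mu$. Each site $c$ lies in $\tilde z$ with probability at most $K\lambda_c$. Comparing $\tilde z$ with $\emptyset$ in Eq. S1 gives $\mathbb E|\beta_a-\lambda_a|\le K^2\alpha\lambda_a$ for $a=o,b$. Together with (P2), this proves part 1.

Now fix $s$ and put $m=\theta_o(s)\theta_b(s)$. If $m=0$, then $\beta_o\beta_b=0$ and part 2 is trivial. Otherwise, compare $\tilde z$ with $s$ in Eq. S1, and use $(1-x)_+(1-y)_+\ge1-x-y$ for $x,y\ge0$. Both $\beta_o\beta_b$ and $\mu[\theta_o\theta_b]$ then lie between $(1-2K^2\alpha)m\ge m/2$ and $K^2m$. Lemma 1 gives
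$$|\operatorname{cov}_\mu(\theta_o,\theta_b)|\le K^2m\,[\omega(K)-w]_{ob}\le K^2m\,\zeta_{ob}.$$
Since $\beta_o\beta_bu=\operatorname{cov}_\mu(\theta_o,\theta_b)+\mu[\theta_o\theta_bJ_{ob}]$, we get $|u|\le2K^2\sigma_b$. Eq. S2 and (P3) give $1+u\ge1/(2K^3)$.

Finally, Eq. S2 implies
$$
\beta_o\beta_b(u-u_b)=(1+u_b)\operatorname{cov}_\mu(\theta_o,\theta_b)+\mu[\theta_o\theta_b(J_{ob}-u_b)].
$$
The first term is $O(\lambda_o\lambda_b\zeta_{ob})$. In the second, write $J_{ob}(\tilde z)-J_{ob}(\emptyset)$ as a sum of increments, one for each pulse of $\tilde z$. All are defined when $\theta_o\theta_b>0$, by (P1). The mean absolute value of the second term is therefore at most $K^3\lambda_o\lambda_bv_b$. This proves part 3. ∎

### 2. Optimality of the remainder

Take $A=\emptyset$ and $|B|=l\ge2$. Let all pulse probabilities equal $p$, with $lp$ small, and let $\varepsilon\downarrow0$. Both examples below satisfy (P1)–(P3) with $K=3$, $\rho\asymp lp$, and $\delta\asymp\varepsilon$. The bound in Eq. 6 has order $p(lp)^2\varepsilon^2$.

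First, let $B$ contain at most one pulse, and let $\Delta p_b=\varepsilon$ for every $b$. The target depends on $z_B$ only through the binary variable $\sum_bz_b$, so
$$
G\sim2T\sim\frac{lp^2\varepsilon^2}{(1-p)(1-lp)},\qquad
\sum_bC_b^2\sim2\sum_bI_b\sim\frac{lp^2\varepsilon^2}{(1-p)^2}.
$$
The difference has order $p(lp)^2\varepsilon^2$. This shows optimality in Theorems 2 and 3 and in the first identity of Theorem 4.

Second, let the source sites be independent. Let $H$ indicate that at least two of them pulse, and set $\mathbb P(z_o=1\mid z_B)=p[1+\varepsilon(H-\mathbb EH)]$. We have $\operatorname{var}H\asymp(lp)^2$ and $0\le\operatorname{cov}(H,z_b)\le lp^2$. Hence
$$
2T\sim\frac{p\varepsilon^2}{1-p}\operatorname{var}H,\qquad
G\sim\frac{p\varepsilon^2}{1-p}\sum_b\frac{\operatorname{cov}(H,z_b)^2}{p(1-p)}=O\big(p(lp)^3\varepsilon^2\big).
$$
Thus $2T-G\asymp p(lp)^2\varepsilon^2$, while the sum in the second identity of Theorem 4 is $O(\varepsilon^3)$.

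### 3. Proof of Theorem 6

Constants here depend only on $L$, and we may assume $\rho\le1$. Put $\widetilde W=\mathrm{Id}+W$ and $\Gamma=\widetilde W^{\mathsf T}\widetilde W$. For sites $a,b$ of arbitrary nodes $r,r'$, define
$$\gamma_{ab}=\widetilde W_{rr'}\,e^{-(t_a-t_b)/\tau}\,\mathbf 1\{t_a>t_b\}.$$
The feasible sets are exactly those that respect refractoriness, so (P1) holds. For each feasible $z$, geometric summation gives

$$
\sum_{b\in z}\gamma_{ab}=O(1),\quad \sum_{a\in z}\gamma_{ab}=O(1),\quad
\nu\Delta t\sum_a(\gamma_{ab}+\gamma_{ba})=O(\rho).\tag{S3}
$$

Let $F_a(z)$ denote the exponent in the odds at $a$, let $\nu_a$ be the rate of its node, and put $\ell_a=\chi_a\log(1+\nu_a\Delta t\,e^{F_a})$. Then
$$\log\pi(z)=\sum_{a\in z}[\log(\nu_a\Delta t)+F_a(z)]-\sum_{a\in S}\ell_a(z).$$
On feasible sets, $F_a=O(1)$, $|\partial_bF_a|\le\gamma_{ab}$, and $|\partial_b\partial_cF_a|\le\gamma_{ab}\gamma_{ac}$. The factor $\chi_a$ depends only on sites $b$ with $\gamma_{ab}\ge e^{-1}$. The product rule therefore gives
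$$\partial_b\ell_a=O(\nu\Delta t\,\gamma_{ab}),\qquad \partial_b\partial_c\ell_a=O(\nu\Delta t\,\gamma_{ab}\gamma_{ac}).$$

*Conditional odds.* If $z+b$ is feasible, then
$$\log\frac{\theta_b(z)}{\nu_b\Delta t}=F_b(z)+\sum_{a\in z}\partial_bF_a-\sum_a\partial_b\ell_a .$$
By Eq. S3 this is $O(1)$, and it is $O(\rho)$ at $z=\emptyset$. Hence (P2) holds with $K=K(L)$, and $\lambda_b=\nu_b\Delta t(1+O(\rho))$.

*Pair interactions.* Let $b,c$ belong to nodes $r,r'$. If $z+b+c$ is feasible, a second difference gives
$$
\begin{aligned}
|\log(1+J_{bc}(z))|&\le\gamma_{bc}+\gamma_{cb}+\sum_a[z_a+O(\nu\Delta t)]\gamma_{ab}\gamma_{ac}\\
&=O\big(\Gamma_{rr'}e^{-|t_b-t_c|/\tau}\big).
\end{aligned}
$$
The last step uses geometric summation over $t_a>\max(t_b,t_c)$ and the entrywise inequality $\Gamma\ge\mathrm{Id}+W+W^{\mathsf T}$. If $z+b$ and $z+c$ are feasible but their union is not, then $J_{bc}=-1$, $r=r'$, and $|t_b-t_c|\le\tau_0$. The row sums of $\Gamma$ are at most $(1+L)^2$, and its diagonal entries are at least 1. In all cases, therefore,

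$$w_{bc}=O\big(\Gamma_{rr'}e^{-|t_b-t_c|/\tau}\big),\qquad\alpha=O(\rho).\tag{S4}$$

*Indirect interactions.* The off-diagonal entries of $\Gamma$ are at most $(2+2L)\delta$. Choose $\kappa=\kappa(L)$ so that its row sums are at most $\kappa$ and these entries are at most $\kappa\delta$. For $i\ne j$,
$$(\Gamma^{n+1})_{ij}\le\kappa^{n+1}\delta+\kappa(\Gamma^n)_{ij},$$
so $(\Gamma^n)_{ij}\le n\kappa^n\delta$.

Let $b\in B$ have lag $m$, and insert Eq. S4 into $[(wD)^nw]_{ob}$. By the triangle inequality, half of each exponent supplies an overall factor $e^{-m\Delta t/(2\tau)}$. The other half makes each of the $n$ intermediate time sums $O(\rho)$. For small $\rho$, summing over $n\ge1$ gives
$$\zeta_{ob}=O\big(\rho\delta\,e^{-m\Delta t/(2\tau)}\big).$$

*The target.* No site of $S$ is later than $o$, so $J_{ob}=e^{\partial_bF_o}-1$. This gives (P3), after enlarging $K(L)$, and $u_b=u_{ij}(m)$. It also gives $w_{ob}=O(|h_{ij}(m)|)$ and $\partial_cJ_{ob}=O(|h_{ij}(m)|\gamma_{oc})$. By Eq. S3, $v_b=O(\rho|h_{ij}(m)|)$. Consequently,
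$$
\sigma_b=O\big((W_{ij}+\rho\delta)e^{-m\Delta t/(2\tau)}\big),\qquad
\eta_b=O\big(\rho\delta\,e^{-m\Delta t/(2\tau)}\big).
$$
Summing over $m$ yields $\mathcal R=O(\mathcal E)$. Replacing $\lambda_o\lambda_b$ by $\nu_i\nu_j\Delta t^2$ in the main terms costs $O(\rho\,\nu_i\nu_j\tau\Delta t\,W_{ij}^2)=O(\mathcal E)$. Theorems 2–4 complete the proof. ∎

### 4. Proof of Theorem 7

Any $r$ distinct sites all pulse with probability at most $p^r$. Hence
$$p_a=q_a^0+O(p\rho),\qquad \mathbb P(z_o=z_b=1)=p_b\,q_o(\{b\})+O(p^2\rho).$$
Thus $\Delta p_b=\hat u_b+O(\rho)$. If $\hat u_b=-1$, then $\Delta p_b=-1$ exactly. Otherwise $1+\hat u_b\ge1/K$. By Theorem 1 and $p\le\rho$,

$$C_b^2=q_o^0q_b^0\hat u_b^2+O(p^2\rho),\qquad I_b=q_o^0q_b^0\phi(\hat u_b)+O(p^2\rho).\tag{S5}$$

*Correlations.* Let $P_{ab}=p\,\mathbf 1\{b\in\mathrm{pa}(a)\}$ and $Q=\sum_{n\ge0}P^n$. Reveal the sites in time order. The martingale increment of the conditional mean of $z_a$ at site $c$ is $(z_c-q_c)\Delta_{ac}$, where $\Delta_{ac}$ is the effect on that mean of setting $z_c=1$ instead of 0.

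Drive the two continuations by common uniform variables. Their disagreement probabilities satisfy $d_c=1$ and $d_a\le\sum_bP_{ab}d_b$ for $a\ne c$. Hence $|\Delta_{ac}|\le Q_{ac}$. Orthogonality of martingale increments gives $|\Sigma_{ab}|\le p(QQ^{\mathsf T})_{ab}$, and so
$$\sum_{b\ne a}|\Sigma_{ab}|\le p[(1-\rho)^{-2}-1].$$
The correlation matrix therefore has absolute off-diagonal row sums $O(\rho)$.

A nonparent $b$ of $o$ has $\hat u_b=0$ and $|C_b|=O(p\rho)$. Summing over nonparents gives $\sum I_b\le\sum C_b^2=O(p\rho^2)$. Summing Eq. S5 over at most $M$ parents now proves the claims for TDCC and TDMI. It also shows that $\sum_bC_b^2=O(p\rho)$ over all earlier sites.

*GC.* For any set $E$ of earlier sites, the correlation matrix of $z_E$ is $\mathrm{Id}+O(\rho)$ in operator norm. Hence
$$1-\frac{\Sigma_{oo\cdot E}}{\Sigma_{oo}}=(1+O(\rho))\sum_{b\in E}C_b^2=\sum_{b\in E}C_b^2+O(p\rho^2).$$
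Apply this to $E=A$ and $E=A\cup B$, and expand the logarithm defining $G$.

*Predictability of a hidden pulse.* For any site $c$,

$$
\mathbb E\big[\mathbb P(z_c=1\mid z_{S\setminus\{c\}})^2\big]\le\sum_{z\not\ni c,\ \pi(z)>0}\frac{\pi(z+c)^2}{\pi(z)}\le2p^2e^{2K\rho}.\tag{S6}
$$

For the last inequality, factor $\pi$ in time order and sum out the sites from last to first. Site $c$ contributes $q_c^2/(1-q_c)\le2p^2$. A child $a$ of $c$ contributes
$$1+\frac{[q_a(z+c)-q_a(z)]^2}{q_a(z)[1-q_a(z)]}\le1+2Kp,$$
or 1 if $q_a(z)=0$. Every other site contributes 1.

*TE.* Let $\mathcal D(x)$ be the relative entropy of Bernoulli$(x)$ with respect to Bernoulli$(q_o^0)$. For $0\le x\le p$, we have
$$\mathcal D(x)=q_o^0\phi(x/q_o^0-1)+O(p^2),\qquad \mathcal D(x)=O\big((x-q_o^0)^2/p\big).$$
Also $|\mathcal D(x)-\mathcal D(y)|=O(|x-y|)$ when $p/K\le y\le p$.

Fix a set $E$ of earlier sites, and put
$$\hat q=\mathbb P(z_o=1\mid z_E),\qquad \tilde q=q_o(z\cap E),\qquad
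\xi=\sum_{c\in\mathrm{pa}(o)\setminus E}\mathbb P(z_c=1\mid z_E).$$
Then $|\hat q-\tilde q|\le p\xi$, and $\tilde q=0$ implies $\hat q=0$. Jensen's and Minkowski's inequalities, applied to Eq. S6, give $\mathbb E\xi^2=O(\rho^2)$.

Let $\Omega$ be the event that a parent of $o$ in $E$ pulses. It is determined by $z_E$, so $\mathbb E[\xi\mathbf 1_\Omega]\le M^2p^2=\rho^2$. Off $\Omega$, we have $\tilde q=q_o^0$ and $\mathcal D(\hat q)=O(p\xi^2)$. On $\Omega$, we have $|\mathcal D(\hat q)-\mathcal D(\tilde q)|=O(p\xi)$. Since $\mathcal D(p_o)=O(p\rho^2)$, it follows that
$$I(z_o;z_E)=\mathbb E\mathcal D(\hat q)-\mathcal D(p_o)=\mathbb E\mathcal D(\tilde q)+O(p\rho^2).$$

The expected number of pulsing pairs of parents is at most $\rho^2$, and $\mathcal D=O(p)$. Therefore
$$
I(z_o;z_E)=\sum_{b\in E\cap\mathrm{pa}(o)}p_b\,\mathcal D(q_o(\{b\}))+O(p\rho^2)
=q_o^0\sum_{b\in E}q_b^0\phi(\hat u_b)+O(p\rho^2).
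$$
Subtracting the case $E=A$ from the case $E=A\cup B$ gives the claim for $T$. The errors in Theorem 1 sum to $O(p^2\rho)$, so the relations of Theorem 4 follow as well. ∎

## References

1. C. W. J. Granger. Investigating causal relations by econometric models and cross-spectral methods. *Econometrica* 37, 424 (1969).
2. T. Schreiber. Measuring information transfer. *Phys. Rev. Lett.* 85, 461 (2000).
3. L. Barnett, A. B. Barrett, and A. K. Seth. Granger causality and transfer entropy are equivalent for Gaussian variables. *Phys. Rev. Lett.* 103, 238701 (2009).
4. M. Pellicoro and S. Stramaglia. Granger causality and the inverse Ising problem. arXiv:1003.4217 (2010).
5. Z. K. Tian, K. Chen, S. Li, D. W. McLaughlin, and D. Zhou. Quantitative relations among causality measures with applications to nonlinear pulse-output network reconstruction. arXiv:2110.09521 (2021). Journal version: Causal connectivity measures for pulse-output network reconstruction: Analysis and applications. *PNAS* 121, e2305297121 (2024). Eq. 1 follows the arXiv version.
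6. S. Panzeri and S. R. Schultz. A unified approach to the study of temporal, correlational, and rate coding. *Neural Comput.* 13, 1311 (2001).
7. R. E. Spinney, M. Prokopenko, and J. T. Lizier. Transfer entropy in continuous time, with applications to jump and neural spiking processes. *Phys. Rev. E* 95, 032319 (2017).
8. N. Brenner, S. P. Strong, R. Koberle, W. Bialek, and R. R. de Ruyter van Steveninck. Synergy in a neural code. *Neural Comput.* 12, 1531 (2000).
9. H. Föllmer. A covariance estimate for Gibbs measures. *J. Funct. Anal.* 46, 387 (1982). H. Künsch. Decay of correlations under Dobrushin's uniqueness condition and its applications. *Commun. Math. Phys.* 84, 207 (1982).
10. D. M. Malioutov, J. K. Johnson, and A. S. Willsky. Walk-sums and belief propagation in Gaussian graphical models. *J. Mach. Learn. Res.* 7, 2031 (2006).
11. P. Brémaud and L. Massoulié. Stability of nonlinear Hawkes processes. *Ann. Probab.* 24, 1563 (1996).
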